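# A short derivation of the discrete-time price dynamics in a two-region trade game

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the theorem of Iordanov, Stoyanov and Vassilev that classifies the discrete-time price paths in their model of trade between two regions. Under their selection rules the one-period game can be solved by substitution, and goods move in at most one direction. The price adjustment reduces to an accounting identity, which yields the path from every pair of nonnegative initial prices. All five parts of the theorem follow. Two parts are stated with side conditions that appear in the original propositions but are omitted from the theorem summarizing them. Examples show that these conditions cannot be dropped.

## 1 Introduction

This paper concerns a model, due to Iordanov, Stoyanov and Vassilev [3], in which two consumers in different regions compete for a perishable good. Incomes and supplies are fixed, imports bear a transportation cost, and each market serves its own resident first. In every period the consumers play a Nash equilibrium. Afterwards a price falls if goods remain unsold and rises if local income remains unspent. The main result of [3], Theorem 4.7, describes the steady states to which this process leads and the way in which they are approached.

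The proof in [3] tabulates the best replies and divides the space of incomes into thirteen zones and subzones. It finds the equilibrium in each by eliminating incompatible table entries, and then follows the zones as they move with the prices. Two observations make this enumeration unnecessary. First, the local order of the consumer in the cheaper region does not depend on the opponent, so one formula gives the equilibrium at all prices. Second, the new value of a region's supply always equals its income plus exports minus imports. Three kinds of price step remain: either there is no trade, or the importer clears the foreign market, or the importer runs out of money first.

Section 2 recalls the model and section 3 solves the one-period game. Section 4 describes the price paths and ends with the theorem. The appendix contains the two remaining proofs. No result of [3] is assumed, and its continuous-time and stochastic variants are not treated.

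The functions $h$ and $g_c$ below, and the monotone iteration of $g_c$, come from [3]. The best reply is an instance of Dantzig's rule for the continuous knapsack problem [1], and writing a price as money divided by quantity is familiar from the market games of Shapley and Shubik [4]. According to [3], parts of its results were announced in [2] and [5]. I know of no other proof of the theorem.

## 2 The model

Region $i=1,2$ has income $Y_i>0$, supply $q_i>0$ and current price $p_i\ge 0$. A foreign buyer pays $p_i'=p_i+\rho$ per unit, where $\rho>0$. Consumer $I$ orders $\alpha\ge0$ at home and $\beta\ge0$ abroad. Consumer $II$ orders $\delta\ge0$ at home and $\gamma\ge0$ abroad. The budget constraints are
$$p_1\alpha+p_2'\beta\le Y_1,\qquad p_2\delta+p_1'\gamma\le Y_2 .$$
With $z_+=\max(z,0)$, the payoffs are
$$\min(\alpha,q_1)+\min\big(\beta,(q_2-\delta)_+\big),\qquad \min(\delta,q_2)+\min\big(\gamma,(q_1-\alpha)_+\big).$$

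Three selection rules resolve ties. Among the payoff-maximizing replies a consumer takes those of least expenditure (SR1), and among these the one with the largest local order (SR2). If the local price is zero, the local order equals the local supply (SR3). As in system (3.1) of [3], a *Nash equilibrium* (NE) means a profile in which each consumer plays the reply so selected. To cover zero prices in the formulas, we put $a/0=+\infty$ for all $a\ge0$.

Given the NE, the next price $\Phi_1(p)$ in region $I$ is determined by
$$q_1\Phi_1(p)=\begin{cases}p_1(\alpha+\gamma)&\text{if }\alpha+\gamma<q_1,\\ Y_1-p_2'\beta&\text{if }Y_1-p_2'\beta>p_1q_1,\\ p_1q_1&\text{otherwise.}\end{cases}\tag{2.1}$$
We check in section 4 that the first two cases never overlap. The price $\Phi_2(p)$ is defined symmetrically, and the path is given by $p(t+1)=\Phi(p(t))$. A *steady state* is a price pair at which both supplies are sold and both incomes are spent.

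## 3 Uniqueness and form of the equilibrium

Consumer $I$ faces a home lot of size $q_1$ at unit cost $p_1$ and a foreign lot of size $(q_2-\delta)_+$ at unit cost $p_2'$. Rank the cheaper lot first, and rank the home lot first if the costs are equal. Then *the selected reply buys as much as possible of the first lot, and uses the remaining money to buy as much as possible of the second.*

Indeed, ordering more than a lot contains adds no payoff and is excluded by SR1 and SR3. The remaining orders form a compact set, so a selected reply exists. If both lots are affordable together, both are bought. Otherwise the whole income is spent. In that case, suppose some money goes to the second lot while the first is not exhausted. Moving a little of it to the first lot either raises the payoff or, at equal costs, is preferred by SR2. This is a contradiction, and the rule follows.

For $\{i,j\}=\{1,2\}$ define
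$$u_i=\Big(q_i-\frac{Y_i}{p_i}\Big)_+,\qquad c_i=\begin{cases}p_i&\text{if }p_i\le p_j',\\0&\text{if }p_i>p_j',\end{cases}\qquad b_i=(Y_i-c_iq_i)_+ .$$
Here $u_i$ is the part of the local supply that the resident cannot afford. The resident reserves up to $c_iq_i$ for home purchases before turning abroad, which leaves $b_i$ for imports. For either ranking of the lots, the reply of consumer $I$ is
$$\beta=\min\Big((q_2-\delta)_+,\frac{b_1}{p_2'}\Big),\qquad \alpha=\min\Big(q_1,\frac{Y_1-p_2'\beta}{p_1}\Big),\tag{3.1}$$
and that of consumer $II$ is symmetric.

To solve these equations, assume by symmetry that $p_1\le p_2$. Consumer $I$ then ranks the home lot first, so $\alpha=q_1-u_1$ whatever the opponent does. This value determines the reply $(\gamma,\delta)$, and $\delta$ determines $\beta$. Hence there is exactly one NE, and in it $\gamma=\min(u_1,b_2/p_1')$.

If $u_1>0$, then $b_1=0$ and so $\beta=0$. If $u_1=0$, then $\gamma=0$ and so $q_2-\delta=u_2$. In both cases $\beta\gamma=0$ and $\beta=\min(u_2,b_1/p_2')$. The outcome is symmetric in the two regions, and we have obtained the following.

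**Proposition 3.1.** *For all $p_1,p_2\ge0$ there is a unique NE. It is given by*
$$\begin{aligned}\beta&=\min\Big(u_2,\frac{b_1}{p_2'}\Big),&\alpha&=\min\Big(q_1,\frac{Y_1-p_2'\beta}{p_1}\Big),\\ \gamma&=\min\Big(u_1,\frac{b_2}{p_1'}\Big),&\delta&=\min\Big(q_2,\frac{Y_2-p_1'\gamma}{p_2}\Big),\end{aligned}\tag{3.2}$$
*and it satisfies $\beta\gamma=0$.*

## 4 Price dynamics in discrete time

We begin by merging the cases of (2.1); compare Lemma 5.2 and Corollary 5.3 of [3]. Let $v=q_1-\alpha-\gamma\ge0$ be the unsold supply in region $I$, and let $w=Y_1-p_2'\beta-p_1\alpha$ be its unspent income. By (3.2), $w=(Y_1-p_2'\beta-p_1q_1)_+$, and $w>0$ forces $\alpha=q_1$ and hence $v=0$. The first two cases of (2.1) are therefore the disjoint cases $v>0$ and $w>0$, and in all three cases
$$q_1\Phi_1(p)=p_1q_1-p_1v+w.$$
Since $v>0$ requires $p_1>0$ by SR3, the price is unchanged exactly when $v=w=0$. The same holds in region $II$, so the steady states are the fixed points of $\Phi$. Substituting for $v$ and $w$ gives the accounting identity
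$$q_1\Phi_1(p)=Y_1+p_1\gamma-p_2'\beta,\qquad q_2\Phi_2(p)=Y_2+p_2\beta-p_1'\gamma .\tag{4.1}$$

In the absence of trade, (4.1) sends the prices to $E=(Y_1/q_1,\,Y_2/q_2)$. At $E$ we have $u_1=u_2=0$, so there is again no trade. This settles the first case.

**Proposition 4.1.** *If $\beta=\gamma=0$ at the initial prices, then $p(t)=E$ for all $t\ge1$.*

If there is trade, it goes in one direction only. We now label the regions so that $\gamma>0$ and $\beta=0$, with no assumption on the order of the prices. By (3.2), $\gamma>0$ holds exactly on the set
$$D=\{p:\ p_1>Y_1/q_1,\ \ c_2<Y_2/q_2\}.$$
For $x>0$ and $0\le c<Y_2/q_2$ put
$$h(x)=\frac1{q_2}\Big[Y_2-(x+\rho)\Big(q_1-\frac{Y_1}{x}\Big)\Big],\qquad g_c(x)=\frac1{q_1}\Big[Y_1+(Y_2-cq_2)\frac{x}{x+\rho}\Big].$$
On $D$ we have $p_1'u_1=Y_2-q_2h(p_1)$ and $b_2=Y_2-q_2c_2$. Thus $\gamma=u_1$ if $h(p_1)\ge c_2$, and $\gamma=b_2/p_1'$ otherwise. For $p\in D$, identity (4.1) becomes
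$$\Phi(p)=\begin{cases}\big(p_1,\ h(p_1)\big)&\text{if }h(p_1)\ge c_2,\\[2pt] \big(g_{c_2}(p_1),\ c_2\big)&\text{if }h(p_1)<c_2.\end{cases}\tag{4.2}$$

The expansion $q_2h(x)=Y_1+Y_2-\rho q_1-q_1x+\rho Y_1/x$ shows that $h$ decreases strictly from $+\infty$ to $-\infty$. Also $h(Y_1/q_1)=Y_2/q_2$. For $0\le c<Y_2/q_2$ the equation $h(x)=c$ therefore has a single positive root $k_c$, which exceeds $Y_1/q_1$. Explicitly,
$$k_c=\frac{A+\sqrt{A^2+4\rho q_1Y_1}}{2q_1},\qquad A=Y_1+Y_2-\rho q_1-cq_2 .$$

At the point $(k_c,c)$ we have $c_2\le c=h(k_c)$. This point lies in $D$ and, by (4.2), is a steady state. In the terminology of [3] it is an *$\ell_4$-equilibrium* if $c>0$, and the *degenerate $\ell_1$-equilibrium* if $c=0$. Interchanging the regions gives the $\ell_3$-equilibria and the degenerate $\ell_2$-equilibrium.

**Proposition 4.2.** *Let $p(0)=(x,y)\in D$. Let $c$ be the value of $c_2$ at this point, so that $c=y$ if $y\le x+\rho$ and $c=0$ otherwise. Put $x_0=x$ and $x_{t+1}=g_c(x_t)$.*

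*a) If $h(x)\ge c$, then $p(t)=(x,h(x))$ for all $t\ge1$.*

*b) If $h(x)<c$ and $c-\rho\le k_c$, then $p(t)=(x_t,c)$ for all $t\ge1$, and $x_t$ decreases strictly to $k_c$. The second hypothesis is automatic when $c=0$.*

*c) If $h(x)<c$ and $c-\rho>k_c$, there is a first index $s\ge1$ with $x_s<c-\rho$. Then $x_0>\dots>x_s$ and $p(t)=(x_t,c)$ for $t\le s$. The point $p(s)$ lies in $D$ and has $c_2=0$, so the path continues from it according to a) if $h(x_s)\ge0$, and according to b) otherwise.*

In case a) the importing region buys up the foreign surplus, and only its own price can move. In the other two cases part of the surplus stays unsold and the exporter's price falls period after period. In case c) it falls so far that the importer begins to buy abroad first. Together with the interchange of regions, Propositions 4.1 and 4.2 cover all nonnegative initial prices. In particular, every path converges to a steady state.

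To state the theorem of [3], we need its total real financial resources and total real supply for region $I$:
$$TRFR_1=\frac{Y_1}{p_1}+\frac{Y_2}{p_1'},\qquad T_1=q_1+\frac{p_2q_2}{p_1'} .$$
The quantities called $RLS_i$, $NLS_i$ and $NFR_i$ there are $q_i$, $p_iq_i$ and $Y_i$. The definition of $h$ gives
$$TRFR_1-q_1=\frac{q_2}{p_1'}\,h(p_1),\qquad TRFR_1-T_1=\frac{q_2}{p_1'}\,\big(h(p_1)-p_2\big).\tag{4.3}$$

**Theorem 4.3** ([3, Theorem 4.7]). *Let the initial prices $p_1,p_2$ be positive. The following statements hold, as do those obtained by interchanging the regions.*

*I) Suppose that $Y_i\ge p_iq_i$ for $i=1,2$, or that $Y_i\le p_iq_i$ for $i=1,2$ and $|p_1-p_2|\le\rho$. Then $E$ is reached after at most one adjustment, upward in the first case and downward in the second.*

*II) If $Y_1<p_1q_1$ and $TRFR_1\ge T_1$, an $\ell_4$-equilibrium is reached after one increase of $p_2$. No adjustment is needed when $TRFR_1=T_1$.*

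*III) Suppose that $Y_1<p_1q_1$ and $q_1<TRFR_1<T_1$.*

- *a) If $p_1'<p_2$, an $\ell_4$-equilibrium is reached after one decrease of $p_2$.*
- *b) If $p_1'\ge p_2$ and $Y_2>p_2q_2$, put $k=k_{p_2}$. When $p_2-\rho\le k$, the second price stays fixed and the first decreases to $k$ in infinitely many steps. (The unattained limit $(k,p_2)$ is called a degenerate $\ell_4$-equilibrium in [3].) When $p_2-\rho>k$, an $\ell_4$-equilibrium is reached in finitely many steps.*

*IV) If $TRFR_1=q_1$ and $p_1'<p_2$, the degenerate $\ell_1$-equilibrium $(p_1,0)$ is reached in one step.*

*V) If $TRFR_1<q_1$ and $p_1'<p_2$, the second price is zero from the first step on, and the first decreases strictly to $k_0>0$. The path tends to the degenerate $\ell_1$-equilibrium.*

**Remark 4.4.** The conditions $Y_2>p_2q_2$ in III-b) and $p_1'<p_2$ in IV) are hypotheses of the corresponding cases of Propositions 4.3 and 4.4 in [3], but the summarizing theorem there does not repeat them. Neither can be dropped. Take $q_1=2$, $q_2=\rho=1$, $Y_1=3$ and $p=(2,2)$. For $Y_2\le2$, part I) shows that the prices reach $E=(3/2,Y_2)$ in one step.

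- For $Y_2=3/2$ we have $TRFR_1=q_1$, yet no price becomes zero.
- For $Y_2=2$ we have $q_1<TRFR_1=13/6<T_1=8/3$, and the formula for $k$ gives $3/2>p_2-\rho$, yet the adjustment is finite.

The initial prices that these conditions exclude are still covered by Propositions 4.1 and 4.2.

## Appendix

### A.1 Proof of Proposition 4.2

If $h(x)\ge c$, then (4.2) gives $p(1)=(x,h(x))$. Since $0\le h(x)<Y_2/q_2$ and $x=k_{h(x)}$, this is one of the steady states found in section 4. This proves a).

Now let $h(x)<c$, that is, $x>k_c$. The function $g_c$ is continuous and strictly increasing, and
$$g_c(z)-z=\frac{q_2\,z}{q_1(z+\rho)}\,\big(h(z)-c\big).$$
Hence $k_c$ is its only positive fixed point, and $k_c<g_c(z)<z$ for $z>k_c$. It follows that $x_t$ decreases strictly to $k_c$.

Every point $(x_t,c)$ lies in $D$ and satisfies $h(x_t)<c$. At this point $c_2=c$ if $x_t\ge c-\rho$, and $c_2=0$ otherwise. By (4.2),
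$$p(1)=(x_1,c),\qquad \Phi(x_t,c)=(x_{t+1},c)\quad\text{whenever }x_t\ge c-\rho .$$
If $c-\rho\le k_c$, the inequality $x_t\ge c-\rho$ holds for every $t$, which proves b).

If $c-\rho>k_c$, then $c>0$, so $c=y\le x+\rho$. The inequality thus holds for $t=0$, and it fails eventually because $x_t\to k_c$. At the first index $s$ where it fails, $p(s)=(x_s,c)$ lies in $D$ and has $c_2=0$. This proves c). ∎

### A.2 Proof of Theorem 4.3

In part I) we have $u_1=u_2=0$ under the first hypothesis and $b_1=b_2=0$ under the second. By (3.2) there is no trade, and Proposition 4.1 applies.

In the other parts $p_1>Y_1/q_1$. This is assumed in II) and III), and in IV) and V) it follows from $Y_1/p_1<TRFR_1\le q_1$. Let $c$ be the initial value of $c_2$. By (4.3), the hypotheses give the following relations.

| Part | Relations | Case of Proposition 4.2 |
|---|---|---|
| II | $c\le p_2\le h(p_1)$ | a) |
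| III-a | $c=0<h(p_1)<p_2$ | a) |
| III-b | $0<h(p_1)<c=p_2$ | b) if $p_2-\rho\le k$, otherwise c) |
| IV | $h(p_1)=c=0$ | a) |
| V | $h(p_1)<c=0$ | b) |

In each row $c<Y_2/q_2$: in II) because $h(p_1)<Y_2/q_2$, in III-b) by hypothesis, and elsewhere because $c=0$. Thus $p\in D$ and Proposition 4.2 applies. Cases a) and b) give the stated conclusions directly. In case c), which arises only in III-b), we have $h(x_s)>h(p_1)>0$. The path therefore stops at time $s+1$ at the $\ell_4$-equilibrium $(x_s,h(x_s))$. ∎
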